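# Covert Deception in Stochastic Nash Equilibrium Seeking for Quadratic Games: A Pick Matrix Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Nash equilibrium seeking (NES) requires independent probing signals, and independence cannot be verified by inspecting a single player. We ask what a coalition with real-time access to the other players' probes can achieve if it runs the honest algorithm unchanged, with Ornstein–Uhlenbeck probes that have exactly the honest law. Over all nonanticipating strategies, the closure of the set of sustainable probe correlations is given by one Pick matrix inequality. Every interior point is attained by the innovations of an explicit Kalman–Bucy filter. For quadratic games, fast probing and finite horizons, this determines the trajectories that the coalition can induce, up to an error that vanishes for small, nearly linear probes of comparable amplitudes. In the fast-probing limit we also show that certifying the joint law of every pair of probes does not prevent deception, while certifying every triple does.

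## 1. Introduction

### 1.1 Motivation

In model-free NES, each player perturbs its action and correlates the perturbation with its measured cost. Tang et al. [2] showed that a player who copies a rival's sinusoidal perturbation can move the equilibrium in its own favor. Tang, Krstic and Poveda [1] carried this mechanism over to the stochastic algorithm of Liu and Krstic [6]. It has since been extended to games on manifolds [4] and to bandit learning, where a signal merely correlated with the victim's exploration is enough [3]. Correlated experimentation is also a known source of bias in algorithmic pricing [14].

In [1–4] the deceiver visibly leaves the protocol: it adds an extra signal to its action, which an inspection of its own records would reveal. For sinusoidal probes, such inspections are conclusive. Sinusoids with the prescribed nonresonant frequencies [5] do not interfere, whatever their phases. The stochastic scheme replaces nonresonance with independence, which [1] counts as a gain in flexibility. Independence, however, is not a property of any one player's probe. This leads to our question:

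*How much deception is possible for a player whose update rule and probe statistics are exactly those of an honest player?*

Hiding inside a prescribed law is an old idea. Kyle's insider [7] trades so that the order flow remains Brownian, which rests on the innovations principle [8], and stealthy attacks on estimators preserve the law of the residuals [9]. Our construction borrows this idea. Our converse uses filter banks, whose covariances were related to Pick matrices in [10]. The admissible strategies are causal couplings in the sense of optimal transport [11]. Recent work treats such couplings by filtering [12] and, for Gaussian marginals, by optimization over covariance matrices [13]. We are not aware of an earlier explicit description of their long-run correlations for Ornstein–Uhlenbeck (OU) processes.

### 1.2 Contributions

We call the strategies in the question *covert*. Theorem 1 characterizes the probe correlations that they can sustain. Whereas [1–4] analyze a prescribed injection rule, our converse covers every nonanticipating covert strategy, including nonlinear, randomized and time-varying ones that know the game. Theorem 2 turns this into a description of the learning dynamics in quadratic games, which becomes exact on finite horizons for fast, small, nearly linear probes of comparable amplitudes.

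Two consequences follow. First, the averaged closed loop of [1] can be reproduced covertly on any finite horizon, provided that no deceiver is also a victim, the probing functions have a nonzero linear component, and the deceivers' amplitudes are small but dominate the victims'. Second, in the nearly linear regime, limiting everyone's covert influence requires time constants spread over a range exponential in the number of players. Finally, Theorem 3 shows that for quadratic costs an audit of probe laws must look at three players at a time.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$, $\circ$ for the entrywise product, $\nabla_l$ for $\partial/\partial x_l$, and $\|v\|_T=\sup_{0\le t\le T}|v(t)|$. If a solution does not exist on all of $[0,T]$, its distance from any path is taken to be infinite. The variable $Z$ is standard normal, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The constant $c$ may change from line to line. *With high probability* (w.h.p.) means with probability tending to one as the time scale $\vartheta$ below tends to zero, with all other parameters fixed.

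## 3. Problem Formulation

Player $i\in[N]$ minimizes $J_i(x)=\frac12x^\top A_ix+b_i^\top x+c_i$, where $A_i$ is symmetric. The pseudogradient $\mathcal G(x)=\mathcal Ax+\mathcal B$ has entries $\nabla_iJ_i(x)$. The honest algorithm [1, 6] is

$$x_i=u_i+a_if_i(\eta_i),\qquad \dot u_i=-\frac{k_i}{a_i\gamma_i}f_i(\eta_i)J_i(x),\qquad \vartheta_i\,d\eta_i=-\eta_i\,dt+\sqrt{\vartheta_i}\,q_i\,dW_i .$$

All parameters are positive and $\vartheta_i=\vartheta/\lambda_i$. We take $f_i$ odd and globally Lipschitz, the probes stationary, $\gamma_i=\mathbb Ef_i(\eta_i)^2>0$, and $u(0)$ deterministic. Our placement of $\gamma_i$ differs from that in [1] only by a rescaling of $k_i$.

Set $z_i(s)=\sqrt2\,\eta_i(\vartheta s)/q_i$, $\phi_i(z)=f_i(q_iz/\sqrt2)/\sqrt{\gamma_i}$ and $\alpha_i=a_i\sqrt{\gamma_i}$. Then $\|\phi_i(Z)\|_2=1$, and the algorithm reads

$$x_i=u_i+\alpha_i\phi_i(z_i(t/\vartheta)),\qquad \dot u_i=-\frac{k_i}{\alpha_i}\phi_i(z_i(t/\vartheta))\,J_i(x), \tag{1}$$

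$$dz_i=-\lambda_iz_i\,ds+\sqrt{2\lambda_i}\,dw_i. \tag{2}$$

A family of probes has the *honest law* if it is distributed as independent stationary solutions of (2), driven by standard Brownian motions.

Partition the players into a nonempty coalition $\mathcal D$ of deceivers and a nonempty set $\mathcal V$ of victims. The victims' probes $z_{\mathcal V}$ have the honest law. **Every player, including each deceiver, applies (1).**

**Definition 1.** A *strategy* is a continuous process $z_{\mathcal D}$ adapted to a filtration $(\mathcal F_s)$ for which $w_{\mathcal V}$ is a Brownian motion and $z_{\mathcal V}(0)$ is $\mathcal F_0$-measurable. It is *covert* if $z_{\mathcal D}$ has the honest law.

A strategy may use the game, $\vartheta$, private randomness, and all past and present probes, actions and costs. If it is covert, no test of the coalition's probes, of any length, distinguishes it from honest play.

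For $i,l\in[N]$ let

$$C_{il}=\frac{2\sqrt{\lambda_i\lambda_l}}{\lambda_i+\lambda_l}=\frac{2\sqrt{\vartheta_i\vartheta_l}}{\vartheta_i+\vartheta_l},$$

and let $C_{\mathcal V}$ be the submatrix indexed by the victims. For $R\in\mathbb R^{\mathcal V\times\mathcal D}$ put $\Theta_{jd}=R_{jd}/C_{jd}$ and define

$$P(R)=I-C_{\mathcal V}\circ(\Theta\Theta^\top),\qquad \mathcal R=\{R:P(R)\succeq0\}. \tag{3}$$

Up to diagonal scaling, $P(R)$ is the Pick matrix for finding a contractive analytic matrix function on the right half-plane whose $j$-th row at $\lambda_j$ is the $j$-th row of $\Theta$. Our proofs do not use interpolation theory.

**Lemma 1.** *The set $\mathcal R$ is the unit ball of a norm, and its interior is $\{R:P(R)\succ0\}$. Every $R\in\mathcal R$ satisfies $|R_{jd}|\le C_{jd}\le1$.*

*Proof.* The matrix $C_{\mathcal V}$ is the Gram matrix of the functions $\sqrt{2\lambda_j}e^{-\lambda_js}$ in $L^2(0,\infty)$, so it is positive semidefinite. Let $Q$ be the block row with blocks $\operatorname{diag}(\Theta_{:d})C_{\mathcal V}^{1/2}$, $d\in\mathcal D$. Then $P(R)=I-QQ^\top$, and $R\mapsto Q$ is linear and injective. The required norm is the operator norm of $Q$. The last claim follows from the diagonal of (3). ∎

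Suppose $P=P(R)\succ0$. Put $\Lambda=\operatorname{diag}(\lambda_j)_{j\in\mathcal V}$, $G=(2\Lambda)^{1/2}\Theta$ and $H=G^\top P^{-1}$. The *innovation strategy* drives the deceivers' equations (2) by the process $w_{\mathcal D}$ defined through

$$dw_{\mathcal D}=H(z_{\mathcal V}-\hat z)\,ds+d\beta,\qquad d\hat z=-\Lambda\hat z\,ds+G\,dw_{\mathcal D},\qquad \hat z(0)=z_{\mathcal V}(0)-P^{1/2}\xi, \tag{4}$$

with $w_{\mathcal D}(0)=0$. The Brownian motion $\beta$ and the standard normal vectors $\xi$ and $z_{\mathcal D}(0)$ are drawn privately and independently. To *restart* means to select a new interior $R$ and reset $\hat z$ as in (4) with a fresh $\xi$, leaving $z_{\mathcal D}$ unchanged.

**Theorem 1.** *Let $\hat R=\frac1L\int_{s_0}^{s_0+L}z_{\mathcal V}z_{\mathcal D}^\top\,ds$.*

1. *There is a constant $c$, depending only on $\lambda_1,\dots,\lambda_N$, such that for every covert strategy, $s_0\ge0$, $L\ge1$ and $r\in(0,1]$,*
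$$\mathbb P\big(\operatorname{dist}(\hat R,\mathcal R)>r\big)\le \frac{c}{r^2L}.$$
2. *If $P(R)\succ0$, the innovation strategy is covert and $\hat R\to R$ in probability as $L\to\infty$. It remains covert if it is restarted at a locally finite set of deterministic times, with each new $R$ chosen from the past.*

We next describe the effect on learning. Ordering the victims first, let $K=\operatorname{diag}(k_i)$ and

$$\Sigma(R)=\begin{bmatrix}I&R\\R^\top&I\end{bmatrix},\qquad [\mathcal G_R(x)]_i=\sum_{l=1}^N\frac{\alpha_l}{\alpha_i}\,\Sigma(R)_{il}\,\nabla_lJ_i(x).$$

Thus $\alpha_dR_{jd}/\alpha_j$ plays the role of the deceptive gain of [1]. Because a covert deceiver demodulates with the signal it actually plays, its own row is perturbed as well.

Let $\mathcal S$ be the set of solutions on $[0,T]$ of

$$\dot v=-K\mathcal G_{R(t)}(v),\qquad v(0)=u(0),\qquad R:[0,T]\to\mathcal R\text{ measurable}. \tag{5}$$

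We measure the nonlinearity and size of the probes by

$$\mu=\max_i\|\phi_i(Z)-Z\|_2+\max_i\alpha_i\cdot\max_i\|\phi_i(Z)\|_3^3 .$$

If every $f_i'(0)>0$, dominated convergence gives $\mu\to0$ as the $q_i$ tend to zero. Finally, let $\psi(R)_{jd}=\mathbb E[\phi_j(Z)\phi_d(Z')]$, where $(Z,Z')$ is a standard Gaussian pair with correlation $R_{jd}$.

**Theorem 2.** *Fix the game, $K$, $T$, $u(0)$ and an upper bound on the ratios $\alpha_i/\alpha_l$. There is a constant $c$, depending only on these, for which the following hold.*

1. *If $\mu\le1$, then $\inf_{v\in\mathcal S}\|u-v\|_T\le c\mu$ w.h.p., uniformly over all covert strategies.*
2. *If $\mu\le1$, then for each $v\in\mathcal S$ some restarted innovation strategy gives $\|u-v\|_T\le c\mu$ w.h.p.*
3. *For any $\mu$, the innovation strategy with a fixed interior $R$ gives $\|u-v\|_T\to0$ in probability as $\vartheta\to0$, where $\dot v=-K\mathcal G_{\psi(R)}(v)$ and $v(0)=u(0)$.*

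System (5) can be held at a profile $x$ exactly when $\mathcal G_R(x)=0$ for some $R\in\mathcal R$. By Lemma 1 this is a semidefinite feasibility problem. For a single deceiver $d$ with $\nabla_dJ_j(x)\ne0$ for all victims $j$, it is explicit. With $\delta_j=-\nabla_jJ_j(x)/\nabla_dJ_j(x)$, it reads

$$P\big((\alpha_j\delta_j/\alpha_d)_{j\in\mathcal V}\big)\succeq0,\qquad \nabla_dJ_d(x)+\sum_{j\in\mathcal V}\frac{\alpha_j^2}{\alpha_d^2}\,\delta_j\nabla_jJ_d(x)=0 .$$

To compare with [1], let deceiver $d$ target a set $\mathcal D_d\subset\mathcal V$. For vanishing amplitudes, the averaged closed loop of [1] is

$$\dot v_i=-k_i\Big(\nabla_iJ_i(v)+\sum_{d:\,i\in\mathcal D_d}\delta_d\nabla_dJ_i(v)\Big),\qquad \dot\delta_d=\varepsilon_d\big(J_d(v)-J_d^{\rm ref}\big). \tag{6}$$

**Corollary 1.** *Fix the $\phi_i$, with $\mathbb E[Z\phi_i(Z)]\ne0$, a solution $(v,\delta^\circ)$ of (6) on $[0,T]$ with $v(0)=u(0)$, and $r>0$. There is $\kappa>0$ such that, whenever $\alpha_d\le\kappa$ and $\alpha_j\le\kappa\alpha_d$ for all $d\in\mathcal D$ and $j\in\mathcal V$, some covert strategy gives $\|u-v\|_T\le r$ w.h.p. This strategy measures only the victims' probes and the coalition's own costs.*

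**Corollary 2.** *In (5), the largest gain that a lone deceiver $d$ can impose on player $j$ is $\alpha_dC_{jd}/\alpha_j>0$. If this is at most $\epsilon\in(0,1)$ for all $j\ne d$, then*

$$\frac{\max_i\vartheta_i}{\min_i\vartheta_i}\ge\Big(\frac{1+\sqrt{1-\epsilon^2}}{\epsilon}\Big)^{2(N-1)} .$$

*Equal amplitudes and geometrically spaced time constants attain this bound.*

A natural response is to audit several probes together. The last result determines how many are needed.

**Theorem 3.** *Fix $T$ and consider (1).*

1. *If every set of at most three probes has the honest law, then $\|u-v\|_T\to0$ in probability as $\vartheta\to0$, where $\dot v=-K\mathcal G(v)$ and $v(0)=u(0)$.*
2. *If $N\ge3$, player 3 has a strategy under which every pair of probes has the honest law, but the limit solves $\dot v=-K(\mathcal G(v)+\tau\omega)$. Here $\omega_i=\alpha_l\alpha_m[A_i]_{lm}/\alpha_i$ for $\{i,l,m\}=\{1,2,3\}$, and $\omega_i=0$ for $i>3$. The number $\tau$ depends only on the $\lambda_i$ and $\phi_i$. For given $\lambda_i$, it is positive when $\max_i\|\phi_i(Z)-Z\|_3$ is small enough.*

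Under the diagonal dominance assumption of [1], the limit in item 2 converges to $x^*-\tau\mathcal A^{-1}\omega$, where $x^*$ is the Nash equilibrium. This shift is small for small, comparable amplitudes. If $\tau[A_1]_{23}\ne0$, it grows without bound as $\alpha_1\to0$ with $\alpha_2,\alpha_3$ fixed.

## 4. Analysis of the Covert NES Dynamics and Proofs

### 4.1 Proof of Theorem 1, item 1

Let $\langle\cdot\rangle$ denote the average over $[s_0,s_0+L]$. Write $X\approx Y$ if $\mathbb E|X-Y|^2\le c/L$, with $c$ depending only on the rates. Put $\hat\Theta_{jd}=\hat R_{jd}/C_{jd}$.

For $d\in\mathcal D$ and $i\in\mathcal V$, define

$$U_{di}'=-\lambda_iU_{di}+(\lambda_d-\lambda_i)z_d,\qquad U_{di}(0)=0,\qquad y_{di}=\sqrt{\lambda_i/\lambda_d}\,(z_d+U_{di}).$$

Define $w_d$ pathwise from $z_d$ by (2). By covertness, $w_{\mathcal D}$ is a Brownian motion in its own filtration, independent of $z_{\mathcal D}(0)$. Direct computation gives

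$$dy_{di}=-\lambda_iy_{di}\,ds+\sqrt{2\lambda_i}\,dw_d.$$

Each of the two families $z_{\mathcal V}$ and $(y_{di})$ is therefore centered Gaussian. Its covariances decay exponentially in the lag, and its equal-time covariances converge exponentially. The Gaussian fourth-moment formula gives, for $i,j\in\mathcal V$,

$$\langle z_iz_j\rangle\approx\mathbf 1_{i=j},\qquad \langle y_{di}y_{d'j}\rangle\approx\mathbf 1_{d=d'}C_{ij}. \tag{7}$$

We now use nonanticipation. The process $w_{\mathcal D}$ need not be an $(\mathcal F_s)$-semimartingale, but $U_{di}$ is adapted and continuously differentiable. Hence

$$d(z_jU_{di})=\big[-(\lambda_i+\lambda_j)z_jU_{di}+(\lambda_d-\lambda_i)z_jz_d\big]ds+\sqrt{2\lambda_j}\,U_{di}\,dw_j .$$

Integrate over the window. Both $z_j$ and $U_{di}$ have bounded fourth moments, so the boundary terms have bounded second moments. By Itô's isometry, the stochastic integral has second moment $O(L)$. Thus $\langle z_jU_{di}\rangle\approx\frac{\lambda_d-\lambda_i}{\lambda_i+\lambda_j}\hat R_{jd}$, and

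$$\langle z_jy_{di}\rangle\approx\sqrt{\frac{\lambda_i}{\lambda_d}}\,\frac{\lambda_j+\lambda_d}{\lambda_i+\lambda_j}\,\hat R_{jd}=C_{ij}\hat\Theta_{jd}. \tag{8}$$

Let $\epsilon$ be the largest absolute error in (7) and (8), so that $\mathbb E\epsilon^2\le c/L$. Work on the event $\epsilon\le1$. Then (8) with $i=j$, together with Cauchy–Schwarz, gives $|\hat\Theta_{jd}|\le3$.

For the residuals $\zeta_j=z_j-\sum_d\hat\Theta_{jd}y_{dj}$, we have

$$\langle\zeta_i\zeta_j\rangle=\langle z_iz_j\rangle-\sum_d\hat\Theta_{jd}\langle z_iy_{dj}\rangle-\sum_d\hat\Theta_{id}\langle z_jy_{di}\rangle+\sum_{d,d'}\hat\Theta_{id}\hat\Theta_{jd'}\langle y_{di}y_{d'j}\rangle .$$

Each of the three sums equals $C_{ij}[\hat\Theta\hat\Theta^\top]_{ij}+O(\epsilon)$. Therefore $\langle\zeta\zeta^\top\rangle=P(\hat R)+O(\epsilon)$.

The left side is positive semidefinite on every sample path, so $P(\hat R)\succeq-c\epsilon I$. This means that $\hat R/\sqrt{1+c\epsilon}\in\mathcal R$, and hence $\operatorname{dist}(\hat R,\mathcal R)\le c'\epsilon$. Chebyshev's inequality completes the proof. ∎

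### 4.2 Proof of Theorem 1, item 2

Entry by entry, (3) gives $\Lambda P+P\Lambda=2\Lambda-GG^\top$. With $F=-\Lambda-GH$, the error $e=z_{\mathcal V}-\hat z$ satisfies

$$de=Fe\,ds+(2\Lambda)^{1/2}dw_{\mathcal V}-G\,d\beta,\qquad e(0)=P^{1/2}\xi .$$

Since $HP=G^\top$,

$$FP+PF^\top+2\Lambda+GG^\top=0 .$$

Thus $F$ is Hurwitz and $\mathbb E[e(s)e(s)^\top]=P$ for all $s$.

*Covertness.* Let $M(s)=\mathbb E[e(s)w_{\mathcal D}(s)^\top]$. Itô's formula gives $M'=FM+PH^\top-G=FM$, and $M(0)=0$, so $M\equiv0$. For $s'\le s$ it follows that

$$\mathbb E[e(s)w_{\mathcal D}(s')^\top]=\exp(F(s-s'))M(s')=0. \tag{9}$$

By (4) and (9), the increments of $w_{\mathcal D}$ are uncorrelated with its past. Also,

$$\tfrac{d}{ds}\mathbb E[w_{\mathcal D}w_{\mathcal D}^\top]=HM+M^\top H^\top+I=I.$$

Being continuous, centered and Gaussian, $w_{\mathcal D}$ is a standard Brownian motion. It is a function of $(\xi,\beta,w_{\mathcal V})$ and so is independent of $z_{\mathcal D}(0)$. Hence $z_{\mathcal D}$ has the honest law.

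After a restart, the increments of $w_{\mathcal D}$ depend only on the new $R$, the fresh $\xi$, and later increments of $(\beta,w_{\mathcal V})$. Conditionally on the past, they are therefore Brownian until the next restart, whichever $R$ was chosen. Induction over the restarts proves covertness.

*Correlation.* The variable $z_d(s)$ is a linear function of $z_d(0)$ and the past of $w_d$. By (9), $\mathbb E[e(s)z_d(s)]=0$. Up to terms that vanish in $L^2$ as $s\to\infty$,

$$\hat z_j(s)=\int_0^se^{-\lambda_j(s-s')}[G\,dw_{\mathcal D}(s')]_j,\qquad z_d(s)=\sqrt{2\lambda_d}\int_0^se^{-\lambda_d(s-s')}dw_d(s').$$

Consequently

$$\mathbb E[z_j(s)z_d(s)]\to\frac{G_{jd}\sqrt{2\lambda_d}}{\lambda_j+\lambda_d}=\Theta_{jd}C_{jd}=R_{jd}.$$

The triple $(z_{\mathcal V},e,z_{\mathcal D})$ solves a linear equation with block triangular Hurwitz drift. Its stationary solution is Gaussian and ergodic, with $z\sim\mathcal N(0,\Sigma(R))$. Any other solution driven by the same noise differs from it by an exponentially decaying term. Thus $\hat R\to R$. ∎

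### 4.3 Averaging

Abbreviate $\phi_i(z_i(t/\vartheta))$ to $\phi_i$. Since the costs are quadratic, (1) is exactly

$$\dot u_i=-k_i\Big(\frac{\phi_i}{\alpha_i}J_i(u)+\sum_l\frac{\alpha_l}{\alpha_i}\phi_i\phi_l\nabla_lJ_i(u)+\sum_{l,m}\frac{\alpha_l\alpha_m}{2\alpha_i}[A_i]_{lm}\phi_i\phi_l\phi_m\Big). \tag{10}$$

This has the form $\dot u=g(u)p(t)$, where $g$ is polynomial and $p$ lists the products of at most three of the $\phi_i$. Whenever each probe separately has the honest law, Hölder's inequality and the ergodic theorem bound $\int_0^T|p|$ by a constant w.h.p. We use the following standard pathwise estimate.

**Lemma 2.** *Given a matrix-valued $g\in C^1$ and $M>0$, there is a constant $c$ with the following property. Suppose that $\int_0^T(|p|+|\bar p|)\le M$, that $\dot{\tilde v}=g(\tilde v)\bar p$ with $\|\tilde v\|_T\le M$, and that*

$$D:=\sup_{t\le T}\Big|\int_0^t(p-\bar p)\Big|<1/c .$$

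*Then the solution of $\dot u=g(u)p$, $u(0)=\tilde v(0)$, exists on $[0,T]$ and satisfies $\|u-\tilde v\|_T\le cD$.*

*Proof.* Let $\ell$ bound $g$ and its Lipschitz constant on the ball of radius $M+1$. Write

$$u-\tilde v=\int_0^t(g(u)-g(\tilde v))p+\int_0^tg(\tilde v)(p-\bar p).$$

Integration by parts bounds the second term by $(\ell+\ell^2M)D$. As long as $|u-\tilde v|\le1$, Gronwall's inequality gives $|u-\tilde v|\le cD<1$, with $c=(\ell+\ell^2M)e^{\ell M}$. The bound therefore persists up to time $T$. ∎

**Lemma 3.** *Restart the innovation strategy at finitely many fixed values of $t$, choosing $R$, possibly adaptively, from a fixed finite set of interior points. Let $\bar p(t)$ be the mean of $p$ under $z\sim\mathcal N(0,\Sigma(R(t)))$. Then $D\to0$ in probability as $\vartheta\to0$, and $g(x)\bar p(t)=-K\mathcal G_{\psi(R(t))}(x)$.*

*Proof.* By a union bound, it suffices to treat one restart time and one value of $R$. Compare $(z_{\mathcal V},e,z_{\mathcal D})$ with a stationary solution driven by the same noise. For the stationary solution, the ergodic theorem gives uniform convergence of the integrals.

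At the restart, each of the three blocks has a fixed Gaussian marginal law. The difference between the two solutions therefore decays exponentially in every $L^p$, uniformly in $\vartheta$. Since the $\phi_i$ are Lipschitz, its expected contribution to $D$ is $O(\vartheta)$.

Products of one or three of the $\phi_i$ are odd in $z$ and have mean zero. Products of two have mean $\Sigma(\psi(R))$. Substitution in (10) gives the last claim. ∎

### 4.4 Proof of Theorem 2

Item 3 follows from Lemmas 2 and 3.

For item 2, approximate the control of $v$ in $L^1(0,T)$, within $\mu$, by a step function with values in the interior of $\mathcal R$. Use this step function as the restart schedule. Cauchy–Schwarz gives $|\psi(R)_{jd}-R_{jd}|\le2\mu$. By Gronwall's inequality the averaged solution is within $c\mu$ of $v$, and Lemmas 2 and 3 apply.

For item 1, divide $[0,T]$ into windows of equal length $h$. On each window, let $R(t)$ be the point of $\mathcal R$ nearest to the window average of $z_{\mathcal V}z_{\mathcal D}^\top$. Form $\bar p$ from $p$ as follows:

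- Replace each single factor $\phi_i$ by $0$.
- Replace $\phi_i\phi_l$ by $\mathbf 1_{i=l}$ if $i,l$ are both victims or both deceivers.
- Replace $\phi_j\phi_d$ by $R_{jd}(t)+(\phi_j\phi_d-z_jz_d)$ for $j\in\mathcal V$, $d\in\mathcal D$.
- Leave the cubic entries unchanged.

The first two replacements contribute $o(1)$ to $D$ in probability, by the ergodic theorem for $z_{\mathcal V}$ and for $z_{\mathcal D}$ separately. In the third, the completed windows contribute $o(1)$ by Theorem 1 with $L=h/\vartheta$. An incomplete window contributes at most the integral of $1+(z_j^2+z_d^2)/2$ over that window, which is $2h+o(1)$. Hence $D\le ch$ w.h.p., and $\int_0^T(|p|+|\bar p|)$ is bounded w.h.p. independently of $h$.

By (10), the solution $\tilde v$ driven by $\bar p$ satisfies the affine equation

$$\dot{\tilde v}=-K\mathcal G_{R(t)}(\tilde v)+\mathcal E(t,\tilde v),\qquad |\mathcal E(t,x)|\le\chi(t)(1+|x|),$$

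where

$$\chi=c\sum_{j,d}|\phi_j\phi_d-z_jz_d|+c\max_i\alpha_i\sum_{i,l,m}|\phi_i\phi_l\phi_m| .$$

Write $\phi_j\phi_d-z_jz_d=(\phi_j-z_j)\phi_d+z_j(\phi_d-z_d)$. Hölder's inequality and the ergodic theorem for single probes give $\int_0^T\chi\le c\mu$ w.h.p.

Let $v\in\mathcal S$ be the solution with the realized control $R(\cdot)$. Gronwall's inequality gives $\|\tilde v-v\|_T\le c\mu$, and also bounds $\tilde v$ independently of $h$. For small $h$, Lemma 2 then gives $\|u-\tilde v\|_T\le c'h$, where $c'$ may depend on the $\alpha_i$ and $\phi_i$ but not on $h$. Choose $h$ so that $c'h\le\mu$.

Every probability estimate above comes either from Theorem 1 or from the fixed laws of $z_{\mathcal V}$ and $z_{\mathcal D}$. The convergence is therefore uniform over covert strategies. ∎

### 4.5 Proofs of the corollaries

*Corollary 1.* The coalition integrates $\dot\delta_d=\varepsilon_d(J_d(x)-J_d^{\rm ref})$ from $\delta^\circ(0)$. At the times $t=nh$, it rounds $\delta$ to the nearest point $\hat\delta$ of a finite $h$-net of a fixed ball containing the path $\delta^\circ$. It then restarts (4) with $R$ determined by

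$$\psi(R)_{jd}=\mathbf 1_{j\in\mathcal D_d}\,\hat\delta_d\,\alpha_j/\alpha_d .$$

Should the solution cease to exist, it keeps the last $R$.

By Mehler's formula, each entry of $\psi$ is analytic near $0$, vanishes at $0$, and has derivative $\mathbb E[Z\phi_j(Z)]\,\mathbb E[Z\phi_d(Z)]\ne0$ there. For small $\kappa$, the equation therefore has a solution $R=O(\kappa)$, which is interior. The strategy is covert by Theorem 1.

Apply Lemmas 2 and 3 to $(u,\delta)$, with a constant entry adjoined to $p$. The averaged solution $(\tilde v,\tilde\delta)$ is bounded uniformly in $h$ and $\kappa\le1$, and it differs from $(u,\delta)$ by $o(1)$ in probability. It satisfies (6) with $\hat\delta$ in the first equation, up to two errors of order $\kappa^2$:

- the terms $\hat\delta_d(\alpha_j/\alpha_d)^2\nabla_jJ_d$ in the deceivers' rows;
- the mean of the quadratic probing term in $J_d(x)$.

Let $E(t)=\|(\tilde v,\tilde\delta)-(v,\delta^\circ)\|_t$. The rounding rule gives $|\hat\delta(t)-\delta^\circ(t)|\le2E(t)+ch+o(1)$. Thus

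$$E(t)\le c\int_0^tE+c(h+\kappa^2)+o(1).$$

Gronwall's inequality, with $h$ and $\kappa$ small, completes the proof. ∎

*Corollary 2.* By Lemma 1, $|R_{jd}|\le C_{jd}$. Equality is feasible when the other entries of $R$ vanish.

The gains of $d$ on $j$ and of $j$ on $d$ have product $C_{jd}^2$, so the hypothesis forces $C_{jd}\le\epsilon$. Equivalently, the larger of the two time constants exceeds the smaller by a factor of at least $((1+\sqrt{1-\epsilon^2})/\epsilon)^2$. Multiply over the $N-1$ consecutive pairs in sorted order. With equal amplitudes, these conditions are also sufficient. ∎

### 4.6 Proof of Theorem 3

Each entry of $p$ involves at most three probes. Under the hypothesis of item 1, each entry therefore has its honest time average, and Lemma 2 applies.

For item 2 we adapt Bernstein's example of three pairwise independent signs. Put $\sigma_i(n)=\operatorname{sgn}(w_i(n+1)-w_i(n))$. For a Brownian motion these signs are uniform. Together with the *folded pieces*

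$$\sigma_i(n)\big(w_i(n+s)-w_i(n)\big),\qquad 0\le s\le1,$$

they form an independent family.

Player 3 privately draws $z_3(0)$, $\sigma_3(0)$ and all its folded pieces. It builds $w_3$ using the signs

$$\sigma_3(n)=\sigma_1(n-1)\,\sigma_2(n-1),\qquad n\ge1 .$$

The sign $\sigma_3(n)$ is known at time $n$, so this is a strategy. Any two of the three sign sequences are independent and uniform. Deleting any one of $z_1,z_2,z_3$ therefore leaves a family with the honest law. In particular every pair is honest, and only the entry $\phi_1\phi_2\phi_3$ of $p$ can have a different average.

Extend the construction to $n\in\mathbb Z$, which changes the probes only by exponentially decaying terms. The extended probes are shift-equivariant functions of an i.i.d. sequence. By the ergodic theorem, this entry has time average

$$\tau=\int_0^1\mathbb E\big[\phi_1(z_1(s))\phi_2(z_2(s))\phi_3(z_3(s))\big]ds .$$

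Lemma 2 and (10) give the stated limit.

It remains to show that $\tau>0$. Given all the signs, the three probes are independent, and $z_i(s)$ has mean $\sum_nm_i(s-n)\sigma_i(n)$, where

$$m_i(s)=\sqrt{2/\pi}\,\operatorname{Cov}\big(z_i(s),w_i(1)-w_i(0)\big).$$

This function is positive for $s>0$ and zero otherwise. Moreover, $\mathbb E[\sigma_1(n)\sigma_2(n')\sigma_3(n'')]$ equals $1$ if $n=n'=n''-1$ and $0$ otherwise. For $\phi_i(z)=z$ we obtain

$$\tau=\int_1^\infty m_1(s)\,m_2(s)\,m_3(s-1)\,ds>0 .$$

By Hölder's inequality, $\tau$ is continuous in the $\phi_i$ for the Gaussian $L^3$ norm. ∎

**Remark 1.** The proof in [1] invokes an averaging theorem for jointly ergodic probes. A general covert strategy need not make the probes jointly stationary, and it may react to the slow state. Identity (8) takes the place of joint ergodicity: on each long window, it expresses all the cross-correlations needed in the proof through $\hat R$ alone.

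## 5. Numerical Example

The values below are computed from the formulas above, not by simulation. The game in [1] has

$$A_1=\begin{bmatrix}3&1\\1&5\end{bmatrix},\quad b_1=\begin{bmatrix}4\\2\end{bmatrix},\quad A_2=\begin{bmatrix}7&2\\2&4\end{bmatrix},\quad b_2=\begin{bmatrix}1\\6\end{bmatrix},\quad c_1=c_2=0,$$

with $x^*=(-1,-1)$ and $J_2(x^*)=0.5$. Its time constants are in the ratio $5:4$, so player 2 can covertly sustain any correlation with $|R|<2\sqrt{20}/9\approx0.994$. Its probing functions satisfy $\|\phi_i(Z)-Z\|_2<0.002$, so $\psi$ is very nearly the identity.

Let player 2 adopt the amplitude $\alpha_2=3\alpha_1$ and use (4) with $\psi(R)=0.075$. Then

$$\mathcal G_{\psi(R)}(x)=\begin{bmatrix}3.225&2.125\\2.175&4.05\end{bmatrix}x+\begin{bmatrix}4.45\\6.025\end{bmatrix}.$$

This matrix is strictly diagonally dominant. For all positive gains, the averaged dynamics therefore converge to approximately $(-0.618,-1.156)$, where $J_2\approx-2.11$. Player 2 surpasses the target $-2$ used in [1] with an honest update rule and an exactly honest probe law.

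With several victims, the matrix structure of (3) matters. Take victims with $\lambda_1=1/3$ and $\lambda_2=3$, a deceiver with $\lambda_3=1$, and $R=(\rho,\rho)^\top$. Then $C_{12}=3/5$ and $C_{13}=C_{23}=\sqrt3/2$. Mixing the victims' Brownian increments linearly into $dw_3$ reaches only $\rho^2\le3/8$. Positivity of the covariance $\Sigma(R)$ would allow $\rho^2\le1/2$. The threshold given by Theorem 1 lies strictly between them, at $\rho^2=15/32$.

## 6. Conclusion

A player can deceive in stochastic NES while keeping both its update rule and the law of its probe. For OU probes, a Pick matrix gives the sharp limit on the correlations available to such players. In quadratic games with fast, small, nearly linear probes of comparable amplitudes, it also gives the limit on their influence. Audits of pairs of probes leave a third-order channel open, and audits of triples close it.

Our dynamical results concern finite horizons, and covertness here concerns probe laws, not tests that also use payoff records. For strongly nonlinear probing functions, Theorem 2 gives the exact effect of the innovation strategy but not a sharp converse. These cases remain open.
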